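# Core Sets and the Query Complexity of Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate linear programming is accurate when the optimal cost-to-go function is close to the span of the basis functions, but it has constraints at every state. We ask how many states any algorithm must examine when it uses a given basis. We treat finite problems with discount factor $\alpha\ge 3/4$, bases that span the constants, and queries that reveal all actions at one state.

Let $N(\eta)$ be the least number of states on which every function in the span attains its maximum up to a fraction $\eta$ of its range. Suppose that problems may have many actions and one extra discrete state variable of polynomial size. Then, up to polynomial factors, the worst-case number of queries lies between $N(2(1-\alpha))$ and $N((1-\alpha)/4)$. The lower bound holds for every basis, even when the cost-to-go function is represented exactly. Consequently, if any algorithm needs only polynomially many queries in this setting, so does the approximate linear program restricted to a fixed set of states.

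Without the extra variable, we prove a cruder lower bound for every basis. For bases that span the affine functions of $d$ binary variables, we prove a bound of $2^{\Omega(d^{1/6})}$ with only $O(d^{1/6})$ actions and a polynomial horizon.

## 1 Introduction

Large stochastic control problems have too many states for the optimal cost-to-go function $J^*$ to be tabulated. Approximate dynamic programming replaces the table by a combination

$$\Phi r=\sum_{k=1}^K r_k\phi_k$$

of a few basis functions. The hope is that, when some such combination is close to $J^*$, one can be found with effort governed by $K$ rather than by the number of states.

De Farias and Van Roy [3] established part of this. They showed that the approximate linear program (LP) of Schweitzer and Seidmann [13] has error at most $2/(1-\alpha)$ times that of the best uniform approximation, for any basis that spans the constants. However, the program has constraints at every state, and their network experiments keep only those of a sample of states. The later theory of constraint sampling [4] draws the sample from a distribution that depends on an optimal policy. They also left open how to choose the basis, and when other methods can improve on the LP.

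We study these questions together by fixing a basis and asking how many states must be examined to make use of it. The answer involves a geometric notion. An *$\eta$-core* is a set of states on which every function in the span comes within a fraction $\eta$ of its range from its maximum. We consider finite discounted problems and bases that span the constants, and we charge one query for all the data of one state. Our results are as follows.

- For every basis, the worst-case number of queries is the size of a smallest $\eta$-core with $\eta$ of order $1-\alpha$, up to polynomial factors and the constant in $\eta$. The lower bound applies to all adaptive randomized algorithms, even when $J^*$ lies exactly in the span. Its hard problems have many actions and an extra discrete state variable with polynomially many values. A cruder bound holds without that variable.

- In the same setting, if any algorithm succeeds with polynomially many queries under exact representation, then one approximate LP on polynomially many fixed states has error $O(1/(1-\alpha))$ times the best possible, for every problem. These states do not depend on the costs or the dynamics.

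- Few actions suffice for an exponential lower bound whenever the feature vectors have a nearly round projection of high dimension and the horizon is long enough. This covers every basis that spans the affine functions of many binary variables, and it needs no extra variable.

Small cores are known to be sufficient. Gordon [6] studied approximation by averaging. Tsitsiklis and Van Roy [15] and Zanette et al. [20] allowed slight extrapolation from representative states. Lakshminarayanan et al. [7] and Shariff and Szepesvári [14] analyzed linear programs on states whose features generate all others by nonnegative combinations. Our main contribution is the converse. Work on state-relevance weights, such as [9], addresses the objective of the LP rather than its constraints.

The exponential lower bounds of Du et al. [5] and Weisz et al. [18, 19] use features designed for the purpose, so they do not decide whether a given basis is usable. We borrow from [18] the device of one action per candidate solution, and from [19] the use of low-degree polynomials in a hidden string. The few-action bound of [19] is for a finite horizon, and its authors note that it does not directly extend to discounting. For a fixed number of actions and exact representation, polynomially many queries suffice with any basis [17]. The closest basis-dependent lower bound we know is that of Lattimore et al. [8], which concerns misspecification in one-period problems.

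Section 2 sets out the model, and Section 3 gives upper bounds in terms of cores. Section 4 contains the main results. Section 5 applies them to polynomial bases on queueing state spaces, and Section 6 treats problems with few actions. Section 7 discusses limitations. Lemmas are proved in the appendix.

## 2 Stochastic Control and State Queries

Let $\mathcal S$ be a finite state space. A *problem* specifies, for each state $x$, a finite set of actions, costs $g_a(x)\in[0,1]$, and transition probabilities $p_a(x,\cdot)$. The discount factor satisfies $3/4\le\alpha<1$. The function $J^*$ is the unique fixed point of

$$(TJ)(x)=\min_a\Big\{g_a(x)+\alpha\sum_y p_a(x,y)J(y)\Big\}.$$

We use the standard relations $TJ-T\bar J\le\alpha\max(J-\bar J)$ and $T(J+b)=TJ+\alpha b$ for constants $b$. The *regret* of action $a$ at $x$ is

$$g_a(x)+\alpha\sum_y p_a(x,y)J^*(y)-J^*(x).$$

An action is *acceptable* if its regret is at most $1/10$.

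Fix linearly independent basis functions $\phi_1,\dots,\phi_K$, with $K\ge2$, whose span $\mathcal F$ contains the constants. Write $\phi(x)\in\mathbb R^K$ for the feature vector of $x$, and let

$$\epsilon=\min_{f\in\mathcal F}\|J^*-f\|_\infty,\qquad \operatorname{osc}f=\max f-\min f,\qquad \|f\|_{1,c}=\sum_x c(x)|f(x)|.$$

Models often include a discrete *mode*, such as a machine setup or a demand regime, with separate weights for each mode. With $n$ modes, the state space is $\{1,\dots,n\}\times\mathcal S$ and the span is

$$\mathcal F_n=\{F: F(i,\cdot)\in\mathcal F\text{ for every }i\}.$$

It has dimension $nK$, and $\mathcal F_1=\mathcal F$. Actions may affect the mode.

An algorithm knows the state space, the basis and $\alpha$. It may *query* any state, and it then receives the exact costs and transition probabilities of all actions there. Computation is free. One query therefore reveals all the LP constraints of a state, and at least as much as any amount of one-step simulation from it.

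**Definition 2.1 (Query complexity).** *$Q_n(\alpha)$ is the least $q$ for which a randomized algorithm making at most $q$ queries has the following property: for every problem with $J^*\in\mathcal F_n$ and every given state, it returns an acceptable action at that state with probability at least $7/8$.*

We chose a modest task so that the lower bounds are strong. The upper bounds approximate all of $J^*$ and allow $\epsilon>0$.

## 3 The Importance of Core Sets

**Definition 3.1 (Core).** *A nonempty set $Y\subseteq\mathcal S$ is an $\eta$-core if*

$$\max_{y\in Y}f(y)\ge\max f-\eta\operatorname{osc}f\qquad\text{for all }f\in\mathcal F.$$

*The least size of an $\eta$-core is denoted by $N(\eta)$.*

Cores are a version of the kernels of computational geometry [1]. If $Y$ is an $\eta$-core for $\mathcal F$, then $\{1,\dots,n\}\times Y$ is one for $\mathcal F_n$, as one sees by looking at a mode in which the maximum is attained.

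Our first lemma says that a basis has a small core exactly when it is close to a scheme that averages entries of a small table.

**Lemma 3.1.** *Let $Y$ be an $\eta$-core with $\eta<1/2$, and put $\rho=\eta/(1-2\eta)$. For every $x$ there are distributions $\mu_x$ and $\nu_x$ on $Y$ such that*

$$f(x)=(1+\rho)\,\mu_x'f-\rho\,\nu_x'f\qquad\text{for all }f\in\mathcal F.\tag{1}$$

*Conversely, any $Y$ that admits such representations is a $\rho$-core.*

The next bound follows by the contraction argument of [15, 20], which we include for completeness.

**Theorem 3.1.** *Querying a $(1-\alpha)/4$-core suffices to compute a function $\hat J$ with $\|\hat J-J^*\|_\infty\le4\epsilon/(1-\alpha)$.*

**Proof:** For any $J$, let $(\Theta J)(x)$ be the right-hand side of (1) with $J$ in place of $f$. The linear operator $\Theta$ fixes $\mathcal F$, reads only values on $Y$, and has norm at most $1+2\rho=2/(1+\alpha)$. Hence $\Theta T$ is determined by the queries and is a contraction. Its fixed point satisfies

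$$\|\hat J-J^*\|_\infty\le\|\Theta T\hat J-\Theta TJ^*\|_\infty+\|\Theta J^*-J^*\|_\infty\le\frac{2\alpha}{1+\alpha}\|\hat J-J^*\|_\infty+\frac{3+\alpha}{1+\alpha}\,\epsilon.$$

Rearranging gives the bound. □

A single approximate LP also suffices, provided that the core is finer and the state-relevance weights are suitably spread.

**Lemma 3.2.** *There is a distribution $c_*$ on $\mathcal S$ such that $\operatorname{osc}f\le K(\max f-c_*'f)$ for all $f\in\mathcal F$.*

**Theorem 3.2.** *Let $Y$ be a $(1-\alpha)/(4K)$-core, let $c$ be any distribution on $\mathcal S$, and put $\bar c=(c+c_*)/2$. For every problem, the linear program*

$$\max\ \bar c'\Phi r\qquad\text{s.t.}\quad (T\Phi r)(y)\ge(\Phi r)(y)\quad\text{for all }y\in Y$$

*has an optimal solution, and every optimal solution $\tilde r$ satisfies*

$$\|J^*-\Phi\tilde r\|_{1,c}\le\frac{30}{1-\alpha}\,\epsilon.\tag{2}$$

**Proof:** Let $f^*\in\mathcal F$ attain $\epsilon$, so that $\|Tf^*-f^*\|_\infty\le2\epsilon$. Put $b=2\epsilon/(1-\alpha)$. Take a feasible $f=\Phi r$ and let $h=f-f^*$. On $Y$ we have

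$$h\le Tf-Tf^*+2\epsilon\le\alpha\max h+2\epsilon.$$

Lemma 3.2 gives $\operatorname{osc}h\le2K(\max h-\bar c'h)$, so the core property yields

$$\max_Yh\ge\max h-\frac{1-\alpha}{2}(\max h-\bar c'h).$$

Together these imply

$$\max h+\bar c'h\le2b.\tag{3}$$

In particular $\bar c'h\le b$, so the program is bounded. It is feasible because $T(f^*-b)\ge f^*-2\epsilon-\alpha b=f^*-b$.

At an optimum we therefore have $\bar c'h\ge-b$, and (3) gives $\max h\le3b$. Since $|h|=2h^+-h$, it follows that $\|h\|_{1,\bar c}\le7b$. Thus $\|J^*-\Phi\tilde r\|_{1,c}\le14b+\epsilon$, which implies (2). □

## 4 Lower Bounds for Arbitrary Basis Functions

The methods of Section 3 select their states before seeing the problem. One might expect an adaptive method to do far better, especially when $J^*$ lies exactly in the span. Section 4.1 gives a simple limit on such gains. Section 4.2 sharpens it to match Theorem 3.1 when modes are allowed.

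Both proofs use two lemmas. The first is a standard indistinguishability argument.

**Lemma 4.1.** *Consider a fixed reference problem and a random problem with the same states and actions. Suppose that the data of each fixed state differ between the two with probability at most $p$. Suppose also that each fixed action at a state $x_0$ is acceptable in the random problem with probability at most $p_0$. Then an algorithm making $q$ queries to the random problem returns an acceptable action at $x_0$ with probability at most $qp+p_0$.*

The second uses the classical relation between integral and fractional covers [10].

**Lemma 4.2.** *Let $\mathcal W$ be a nonempty family of nonempty sets, each of the form $\{f\ge0\}\cup\{\bar f\ge0\}$ with $f,\bar f\in\mathcal F$. Let $N$ be the least size of a set that meets them all. Then there are a number*

$$\tau\ge\frac{N}{5K\ln|\mathcal S|}$$

*and a distribution $\pi$ on at most $|\mathcal S|$ members of $\mathcal W$ under which each state is covered with probability at most $1/\tau$.*

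### 4.1 A Bound without Modes

Let $\bar N$ be the least size of a set $Y$ such that $\max_Y|f|\ge\|f\|_\infty/8$ for all $f\in\mathcal F$.

**Theorem 4.1.** *For every basis and every $\alpha\in[3/4,1)$,*

$$Q_1(\alpha)\ge\frac{\bar N}{150K\ln^2|\mathcal S|}-1.$$

**Proof:** Apply Lemma 4.2 to the sets $\{|f|\ge1/8\}$ with $f\in\mathcal F$ and $\|f\|_\infty=\max f=1$. The least size of a set meeting them all is $\bar N$. If $\tau<4$, the claimed bound is negative. We therefore assume $\tau\ge4$ and put $M=\lfloor\tau/4\rfloor\ge\tau/8$.

Fix a state $x_0$. Draw $W_1,\dots,W_M$ independently from $\pi$, with associated functions $f_j$ and maximizers $y_j$. Call $j$ *clean* if $W_j$ contains neither $x_0$ nor any $y_a$ with $a\ne j$. Each index fails to be clean with probability at most $M/\tau\le1/4$. Hence, with probability greater than $1/2$, at least $M/2$ indices are clean.

With $\ell=\lceil\log_2|\mathcal S|\rceil$, the probability that some state lies in $\ell$ of the sets is at most $|\mathcal S|(M/\tau)^\ell\le1/2$. We can therefore fix an outcome with at least $\tau/16$ clean indices in which each state lies in at most $\log_2|\mathcal S|$ sets.

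The actions are the clean indices, and action $a$ moves the system to $y_a$. We first use costs in $[-2,2]$. In the reference problem,

$$g_a(x)=\alpha-\hat f_a(x),$$

where $\hat f_a$ is $f_a$ truncated to $[-1/8,1/8]$. For clean $j$, problem $j$ differs from the reference only on $W_j$, where every action $a$ has cost $\alpha f_j(y_a)-f_j(x)$.

We claim that $J^*=-f_j$ in problem $j$. On $W_j$, every action satisfies Bellman's equation with equality. Off $W_j$, action $j$ does so, while any $a\ne j$ has excess

$$\alpha-\hat f_a(x)-\alpha f_j(y_a)+f_j(x)\ge\frac{7\alpha}{8}-\frac14\ge\frac{13}{32}.$$

This proves the claim.

Now replace each cost $g$ by $(g+2)/4$. Costs lie in $[0,1]$, and $J^*$ remains in $\mathcal F$. Since $13/128>1/10$, only action $j$ is acceptable at $x_0$. Choose $j$ uniformly among the clean indices. Lemma 4.1 gives

$$\frac78\le\frac{16\,(Q_1(\alpha)+1)\log_2|\mathcal S|}{\tau},$$

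and the bound on $\tau$ completes the proof. □

This theorem leaves a gap. It shows that few states must capture every norm within a factor of eight, whereas Theorem 3.1 requires a factor of $1+O(1-\alpha)$.

### 4.2 A Matching Bound

We now state the main result.

**Theorem 4.2.** *For every basis, every $\alpha\in[3/4,1)$, and every $n\ge20\ln|\mathcal S|/(1-\alpha)^2$,*

$$\frac{N\big(2(1-\alpha)\big)}{6K\ln|\mathcal S|}-1\ \le\ Q_n(\alpha)\ \le\ n\,N\Big(\frac{1-\alpha}{4}\Big)+1.$$

*The lower bound holds for problems with at most $|\mathcal S|$ actions per state, even if all transition probabilities are known in advance.*

The constant-factor loss in Theorem 4.1 arises because one candidate function can be fairly large at the peak of another. We avoid this by making each candidate vanish in most modes, using nearly disjoint sets of the kind found in [12].

**Lemma 4.3.** *For $n$ as in Theorem 4.2, there are $|\mathcal S|$ nonempty sets $I_j\subseteq\{1,\dots,n-1\}$ of equal size such that $|I_a\cap I_j|\le(1-\alpha)|I_a|$ whenever $a\ne j$.*

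**Proof of Theorem 4.2:** For the upper bound, apply Theorem 3.1 to $\mathcal F_n$, using one copy of the core in each mode. Since $\epsilon=0$, this recovers $J^*$. One more query yields an optimal action at the given state.

For the lower bound, put $w=2\alpha-1$, so that $1/2\le w\le\alpha^2$. A set is a $2(1-\alpha)$-core exactly when it meets $\{f\ge w\}$ for every $f\in\mathcal F$ with minimum $0$ and maximum $1$. Lemma 4.2 provides such functions $f_1,\dots,f_M$, with $M\le|\mathcal S|$, and a distribution $\pi$ on their indices, for which

$$\pi\{j:f_j(x)\ge w\}\le\frac1\tau\quad\text{for all }x,\qquad \tau\ge\frac{N(2(1-\alpha))}{5K\ln|\mathcal S|}.\tag{4}$$

Let $y_j$ maximize $f_j$. Taking $x=y_j$ in (4) shows that $\pi(j)\le1/\tau$.

Define $F_j\in\mathcal F_n$ by

$$F_j(i,x)=\begin{cases}f_j(x),&i\in I_j,\\ w,&i=n,\\ 0,&\text{otherwise.}\end{cases}$$

Let $P_a$ be the uniform distribution on $\{(i,y_a):i\in I_a\}$. By Lemma 4.3,

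$$P_j'F_j=1,\qquad P_a'F_j\le1-\alpha\quad(a\ne j).\tag{5}$$

At every state $z$, the actions are $1,\dots,M$, and action $a$ draws the next state from $P_a$. In the reference problem its cost is $1-\min\{F_a(z),w\}$. Problem $j$ is the same, except that action $j$ costs $1-F_j(z)$. All costs lie in $[0,1]$.

We claim that $J^*=1-F_j$ in problem $j$. By (5), action $j$ gives

$$g_j(z)+\alpha P_j'(1-F_j)=1-F_j(z),$$

while any other action gives

$$g_a(z)+\alpha P_a'(1-F_j)\ge1-w+\alpha^2\ge1\ge1-F_j(z).$$

Bellman's equation therefore holds, and $J^*\in\mathcal F_n$.

At a state in mode $n$ we have $J^*=1-w\le1/2$, so every action other than $j$ has regret at least $1/2$. Problem $j$ differs from the reference at $(i,x)$ only if $f_j(x)>w$. Drawing $j$ from $\pi$, we can apply Lemma 4.1 with $p=p_0=1/\tau$. It gives $Q_n(\alpha)+1\ge7\tau/8$, and (4) completes the proof. □

The theorem identifies the bases for which good representation is enough.

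**Corollary 4.1.** *For any family of bases as in Section 2, the following are equivalent.*

1. *$Q_n(\alpha)$ is bounded by a polynomial in $K$, $\ln|\mathcal S|$, $n$ and $1/(1-\alpha)$.*
2. *$N(\eta)$ is bounded by a polynomial in $K$, $\ln|\mathcal S|$ and $1/\eta$.*
3. *For every $n$ and $\alpha$, there are a distribution $c_*$ and a set $Y$ of size polynomial in the parameters of statement 1, such that the LP of Theorem 3.2 for $\mathcal F_n$ satisfies (2) for every problem and every $c$.*

**Proof:** Assume statement 1. For $\eta\le1/2$, apply Theorem 4.2 with $\alpha=1-\eta/2$ and the least admissible $n$. This gives statement 2, since $N$ is nonincreasing. Statement 2 implies statement 3 by Theorem 3.2, applied to $\mathcal F_n$ with $\eta=(1-\alpha)/(4nK)$. Finally, under statement 3, the LP with uniform $c$ returns $J^*$ whenever $\epsilon=0$, which gives statement 1. □

In this worst-case sense, neither adaptive simulation nor exact representation enlarges the class of usable bases. By Lemma 3.1, the usable bases are those that nearly average a table of polynomial size.

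## 5 On the Choice of Basis Functions

We now evaluate the bounds for polynomial bases, as used in [3], on the state spaces of $d$ queues. The outcome depends on how buffer space is divided. Dynamics and costs remain arbitrary.

### 5.1 A Shared Buffer

Let $\mathcal S=\{x\in\mathbb Z_+^d:\sum_ix_i\le B\}$. For affine functions, the $d+1$ vertices of this simplex form a $0$-core. For polynomials of degree at most two, we show that

$$d^{s/8}\le N(1/s)\le(d+1)^s.\tag{6}$$

The upper bound holds whenever the integer $s$ divides $B$. The lower bound requires, in addition, $s\ge8$ and $d\ge4s^2$.

The upper bound is the grid approximation of Bomze and de Klerk [2]. Let $Y$ consist of the states whose coordinates are multiples of $B/s$, so that $|Y|\le(d+1)^s$. Given $x$, let $Z$ equal $Be_i$ with probability $x_i/B$, and zero otherwise. The mean $\bar Z$ of $s$ independent copies lies in $Y$, and for quadratic $f$,

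$$\mathrm Ef(\bar Z)=f(x)+\frac1s\big(\mathrm Ef(Z)-f(x)\big)\ge f(x)-\frac1s\operatorname{osc}f.$$

Hence $Y$ is a $1/s$-core.

For the lower bound, choose a prime $p\in(d/(2s),d/s]$, so that $p>\sqrt d\ge2s$. Evaluate the polynomials of degree at most $s/4$ over $\mathbb F_p$ at $s$ fixed points. Their graphs give at least $p^{s/4}\ge d^{s/8}$ sets $I$ of $s$ queues, any two of which share at most $s/4$ queues. With $\xi=x/B$ and $\xi(I)=\sum_{i\in I}\xi_i$, consider the Motzkin–Straus form [11]

$$f_I(x)=\frac{s}{s-1}\Big(\xi(I)^2-\sum_{i\in I}\xi_i^2\Big).$$

It has minimum $0$ and maximum $1$, and Cauchy–Schwarz gives $f_I\le\xi(I)^2$. Thus $f_I(x)\ge1-1/s$ implies

$$\xi(I)\ge1-1/s\qquad\text{and}\qquad\sum_{i\in I}\xi_i^2<2/s.$$

If this held for two of the sets, their intersection would carry mass at least $3/4$. Its sum of squares would then be at least $9/(4s)$, a contradiction. A $1/s$-core therefore needs a separate state for each $I$, which proves (6).

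Now take $1/(1-\alpha)=2s$, with $s\ge8$, $d\ge4s^2$ and $8s$ dividing $B$. With the modes and polynomial factors of Theorem 4.2, the query complexity is $d^{\Theta(1/(1-\alpha))}$. It is polynomial in the number of queues for a fixed horizon, and the exponent must grow linearly with the horizon.

### 5.2 Separate Buffers

Let $\mathcal S=\{0,\dots,B\}^d$, and suppose that $\mathcal F$ contains the affine functions. For a vector $\sigma$ of signs, the function

$$f_\sigma(x)=\frac1d\sum_i\sigma_i(2x_i/B-1)$$

has maximum norm $1$. For fixed $x$ and uniform $\sigma$, Hoeffding's inequality gives $\Pr(|f_\sigma(x)|\ge1/8)\le2e^{-d/128}$. Hence $\bar N\ge e^{d/128}/2$.

If $K$ and $\ln B$ are polynomial in $d$, Theorem 4.1 shows that $e^{\Omega(d)}$ queries are necessary. This holds without modes, already at $\alpha=3/4$.

## 6 Application to Problems with Few Actions

The problems in Section 4 have about as many actions as the number of queries they require, or more. We now show that for many bases this feature is unnecessary.

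For a finite set $\Psi\subset\mathbb R^l$, let $\omega(\Psi)=\mathrm E\max_{v\in\Psi}\langle G,v\rangle$, where $G$ is standard Gaussian, and let $\operatorname{rad}\Psi=\max_{v\in\Psi}\|v\|_2$. The *Dvoretzky dimension* of the basis is

$$D=\sup_\psi\left(\frac{\omega(\psi(\mathcal S))}{\operatorname{rad}\psi(\mathcal S)}\right)^2,$$

where $\psi$ ranges over nonzero finite tuples of functions in $\mathcal F$.

We use the Dvoretzky–Milman theorem in the following form [16]. There is a universal constant $C_0$ such that, for every finite $\Psi\subset\mathbb R^l$ and every $k$, some linear map $L:\mathbb R^l\to\mathbb R^k$ satisfies

$$\Big|\max_{v\in\Psi}\langle Lv,\theta\rangle-\omega(\Psi)\Big|\le C_0\sqrt k\,\operatorname{rad}\Psi\qquad\text{for all unit vectors }\theta.\tag{7}$$

### 6.1 Bases with a Round Projection

**Theorem 6.1.** *There is a universal constant $C_1$ with the following property. Let $m\ge2$ be an integer, let $D\ge C_1m^6$, and let $\alpha\ge1-1/(300m^2)$. Then $Q_1(\alpha)\ge2^{m-3}-1$, even for problems with fewer than $m$ actions per state and known transition probabilities.*

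Let $k=m+\binom m2$, and index the coordinates of $\mathbb R^k$ by elements $i$ and pairs $ij$ of $\{1,\dots,m\}$. For $\sigma\in\{-1,1\}^m$, let $r_\sigma$ have coordinates $\sigma_i$ and $\sigma_i\sigma_j$.

A *cell* is a set $E=\{\sigma:\sigma_i=b_i,\ \sigma_j=b_j\}$, where $i\ne j$ and $b_i,b_j$ are signs. Associate with it the vector $u_E=b_ie_i+b_je_j+b_ib_je_{ij}$. Then

$$\|u_E\|_2^2=3,\qquad\langle u_E,r_\sigma\rangle=4\cdot\mathbf 1_E(\sigma)-1.\tag{8}$$

Put $\kappa=1/(5m)$.

**Lemma 6.1.** *If $\|v\|_2>1/2$, there is a nonempty collection of fewer than $m$ cells, each satisfying $\langle v,u_E\rangle\le-\kappa$, whose intersection contains at most one string.*

**Proof of Theorem 6.1:** Put $\gamma=1/(300m^2)$ and $t=\kappa/3$. Since $k\le m^2$, we can apply (7) with $C_1$ large and then rescale. This gives $\psi\in\mathcal F^k$ such that the convex hull of $\psi(\mathcal S)$ lies between the centered balls of radii $1-\gamma$ and $1$. In particular, every vector of norm at most $1-\gamma$ is the mean of $\psi$ under some distribution on $\mathcal S$.

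We define the reference problem at a state $x$, writing $v=\psi(x)$ and letting $y$ be the next state.

- If $\|v\|_2\le1/2$, there is one action. It has cost $3/4$ and a transition law with $\alpha\mathrm E\psi(y)=v$.
- Otherwise, there is one action for each cell $E$ supplied by Lemma 6.1. It has cost $1$ and a transition law with $\alpha\mathrm E\psi(y)=v+tu_E$.

These laws exist, because $1/2\le\alpha(1-\gamma)$ and

$$\|v+tu_E\|_2^2\le1-2t\kappa+3t^2=1-4\gamma\le\alpha^2(1-\gamma)^2.$$

Call $\sigma$ *exceptional* at a state of the second kind if it belongs to all of that state's cells. Each state has at most one exceptional string. Problem $\sigma$ is the reference problem with costs lowered to $0$ at the states where $\sigma$ is exceptional.

We claim that its optimal cost-to-go function is

$$J_\sigma(x)=\frac{\langle\psi(x),r_\sigma\rangle}{4t}+\frac{3}{4(1-\alpha)},$$

which belongs to $\mathcal F$. At a state of the first kind, $3/4+\alpha\mathrm EJ_\sigma(y)=J_\sigma(x)$. At a state of the second kind, (8) shows that action $E$ gives

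$$\alpha\mathrm EJ_\sigma(y)=J_\sigma(x)-1+\mathbf 1_E(\sigma).$$

If $\sigma$ is exceptional there, all costs are $0$ and all indicators are $1$. Otherwise, all costs are $1$ and some indicator is $0$. Bellman's equation holds in both cases, which proves the claim. In the second case, action $E$ has regret $\mathbf 1_E(\sigma)$.

Choose $x_0$ with $\|\psi(x_0)\|_2>1/2$, and draw $\sigma$ uniformly. Each cell contains a quarter of the strings. Lemma 4.1 therefore applies with $p=2^{-m}$ and $p_0=3/4+2^{-m}$. Success with probability $7/8$ requires $(q+1)2^{-m}\ge1/8$. □

### 6.2 Queues with One Event per Period

**Corollary 6.1.** *Let $\mathcal S=\{0,1\}^d$, and let $\mathcal F$ contain the affine functions. For large $d$, there is a discount factor with $1/(1-\alpha)=O(d^{4/3})$ for which $2^{\Omega(d^{1/6})}$ queries are necessary. This holds for problems in which $J^*$ is affine, each state has $O(d^{1/6})$ actions, and at most one coordinate changes per period.*

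**Proof:** The choice $\psi(x)=(2x_i-1)_i$ shows that the affine functions have $D\ge2d/\pi$. Apply Theorem 6.1 to them with $m=\Theta(d^{1/6})$ and discount factor $\alpha_0=1-1/(300m^2)$.

Modify each transition as follows: draw the old next state $y$, and copy one uniformly chosen coordinate of $y$ into $x$. Call the result $\tilde y$. Keep the costs, and set

$$\lambda=\frac{1}{1+\alpha_0(d-1)},\qquad\alpha=\lambda\alpha_0d.$$

For affine $J$, we have $\mathrm EJ(\tilde y)=(1-1/d)J(x)+\mathrm EJ(y)/d$. It follows that

$$\frac{\alpha\mathrm EJ(\tilde y)-J(x)}{\lambda}=\alpha_0\mathrm EJ(y)-J(x).$$

The new optimal cost-to-go function is thus $J_\sigma/\lambda$, and all regrets are unchanged. Lemma 4.1 applies as before. Finally, $1/(1-\alpha)\le d/(1-\alpha_0)=O(d^{4/3})$. □

## 7 Closing Remarks and Open Issues

The analysis of [3] ties the accuracy of approximate linear programming to the distance from $J^*$ to the span. The results here tie the number of states that must be examined to the cores of the span. With modes and unrestricted action sets, any family of bases that admits a polynomial-query algorithm admits one given by a single restricted LP.

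The lower bounds of Section 4 use linearity only through closure under $f\mapsto af+b$ and the count of sets in Lemma 4.2. They therefore extend to any nonlinear architecture with that closure. One replaces $K$ by an upper bound, at least two, on the VC dimension of the sets $\{f\ge0\}$.

The characterization has limits. It counts queries, and does not account for the time needed to find a core or to minimize over actions. For a single mode, Theorem 4.1 does not match the upper bound. For polynomially many actions, Theorem 6.1 gives a sufficient condition for hardness, and we do not know a necessary and sufficient one. We have also not treated the Lyapunov-weighted norms of [3].

Finally, our bounds are worst-case over costs and dynamics. They do not show that standard queueing networks are hard. They show that, with separate buffers and polynomial bases, a guarantee for constraint sampling must use something about the problem beyond the quality of the basis.

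## References

[1] P.K. Agarwal, S. Har-Peled, and K.R. Varadarajan. Approximating extent measures of points. *Journal of the ACM*, 51(4), 2004.

[2] I.M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization*, 24, 2002.

[3] D.P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 51(6), 2003.

[4] D.P. de Farias and B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research*, 29(3), 2004.

[5] S.S. Du, S.M. Kakade, R. Wang, and L.F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

[6] G.J. Gordon. Stable function approximation in dynamic programming. In *ICML*, 1995.

[7] C. Lakshminarayanan, S. Bhatnagar, and C. Szepesvári. A linearly relaxed approximate linear program for Markov decision processes. *IEEE Transactions on Automatic Control*, 63(4), 2018.

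[8] T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

[9] S. Li, A.A. Cire, A. Diamant, and V. Sarhangian. Dual-based weight selection for approximate linear programming. arXiv:2608.24629, 2026.

[10] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13, 1975.

[11] T.S. Motzkin and E.G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

[12] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2), 1994.

[13] P. Schweitzer and A. Seidmann. Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications*, 110, 1985.

[14] R. Shariff and C. Szepesvári. Efficient planning in large MDPs with weak linear function approximation. In *NeurIPS*, 2020.

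[15] J.N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.

[16] R. Vershynin. *High-Dimensional Probability*, Chapter 11. Cambridge University Press, 2018.

[17] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, and C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. In *COLT*, 2021.

[18] G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *ALT*, 2021.

[19] G. Weisz, C. Szepesvári, and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. In *ALT*, 2022.

[20] A. Zanette, A. Lazaric, M.J. Kochenderfer, and E. Brunskill. Limiting extrapolation in linear approximate value iteration. In *NeurIPS*, 2019.

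## A Proofs

**Proof of Lemma 3.1:** Applying the core property to $f$ and $-f$ gives $\max_Yf-\min_Yf\ge(1-2\eta)\operatorname{osc}f$. Hence

$$f(x)\le\max_Yf+\eta\operatorname{osc}f\le(1+\rho)\max_Yf-\rho\min_Yf.$$

Let $P$ be the convex hull of $\phi(Y)$. For $f=\Phi r$, the last expression is the support function at $r$ of the compact convex set $(1+\rho)P-\rho P$. By separation, $\phi(x)$ belongs to this set, which is (1). Conversely, (1) implies $f(x)\le\max_Yf+\rho\operatorname{osc}f$. □

**Proof of Lemma 3.2:** Since $\mathcal F$ contains the constants, the convex hull $P$ of $\phi(\mathcal S)$ has dimension at most $K-1$. For each $r$, consider the compact convex set

$$P_r=\{v\in P: r'v\le\max\Phi r-\operatorname{osc}(\Phi r)/K\}.$$

Given $r_1,\dots,r_K$, choose $x_i$ minimizing $\Phi r_i$. The average of the vectors $\phi(x_i)$ lies in every $P_{r_i}$. By Helly's theorem, all the sets $P_r$ have a common point. Write it as $\sum_xc_*(x)\phi(x)$ for a distribution $c_*$. □

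**Proof of Lemma 4.1:** Fix the algorithm's internal randomness and run it on the reference problem. This determines at most $q$ queried states and one returned action. The run on the random problem is identical unless the data of one of these states differ, which has probability at most $qp$. The returned action is acceptable with probability at most $p_0$. Take a union bound and average over the internal randomness. □

**Proof of Lemma 4.2:** The sets $\{f\ge0\}$, for $f$ in a $K$-dimensional space, have VC dimension at most $K$. By Sauer's lemma there are at most $(|\mathcal S|+1)^K\le|\mathcal S|^{2K}$ of them. Thus $|\mathcal W|\le|\mathcal S|^{4K}$.

Let $\tau\ge1$ be the value of the linear program

$$\max\sum_{W\in\mathcal W}\lambda_W\qquad\text{s.t.}\quad\sum_{W\ni x}\lambda_W\le1\ \text{ for all }x,\qquad\lambda\ge0.$$

A basic optimal solution has at most $|\mathcal S|$ positive entries. Dividing it by $\tau$ gives $\pi$.

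An optimal dual solution, divided by $\tau$, is a distribution on states that gives every $W$ mass at least $1/\tau$. A sample of $\lfloor4\tau K\ln|\mathcal S|\rfloor+1$ independent states misses a given $W$ with probability less than $|\mathcal S|^{-4K}$. Some sample therefore meets every $W$, and

$$N\le4\tau K\ln|\mathcal S|+1\le5\tau K\ln|\mathcal S|.\qquad\square$$

**Proof of Lemma 4.3:** Put $\delta=1-\alpha\le1/4$, and let

$$s=\lceil2\ln|\mathcal S|/\delta\rceil\le2.4\ln|\mathcal S|/\delta,\qquad b=\lceil e^2/\delta\rceil\le8/\delta.$$

Then $sb\le n-1$. Arrange $sb$ modes in $s$ rows of length $b$, and form each $I_j$ by choosing one mode uniformly and independently from every row.

The intersection size of two sets is binomial with mean $s/b$. By Chernoff's bound, it reaches $\delta s$ with probability at most

$$\left(\frac{e}{b\delta}\right)^{\delta s}\le e^{-\delta s}\le|\mathcal S|^{-2}.$$

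There are fewer than $|\mathcal S|^2$ pairs, so some outcome has the required property. □

**Proof of Lemma 6.1:** Call a cell *descending* if $\langle v,u_E\rangle\le-\kappa$. Suppose that two distinct strings belong to every descending cell, and let $i$ be a coordinate on which they differ. Then no cell involving $i$ is descending. For every $j\ne i$ and all signs,

$$b_iv_i+b_jv_j+b_ib_jv_{ij}>-\kappa.$$

Averaging over $b_i$ gives $|v_j|<\kappa$, and averaging over $b_j$ gives $|v_i|<\kappa$.

If some pair had $|v_{jl}|\ge3\kappa$, both cells with $b_jb_l=-\operatorname{sign}v_{jl}$ would be descending. These cells are disjoint, so this is impossible. Consequently,

$$\|v\|_2^2\le\Big(m+9\binom m2\Big)\kappa^2\le\frac{9}{50}<\frac14,$$

contrary to the hypothesis. The descending cells thus have at most one string in common.

Start with one descending cell, which is a subcube of dimension $m-2$. While the current intersection contains two strings, add a descending cell that does not contain all of it. Each addition lowers its dimension or makes it empty. The process stops with at most $m-1$ cells. □
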